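# Exact Conditions for Convex Lyapunov and Storage Functions of Polynomial Discrete-Time Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex Lyapunov functions have been proposed as a replacement for quadratic ones in nonlinear discrete-time stochastic $H_\infty$ control. We determine when they exist for polynomial systems whose random coefficients are i.i.d. in time and have moments of all orders. A global, positive definite convex function with geometric decay in mean exists if and only if the system is, in linear coordinates, a cascade whose linear blocks are moment stable, with exponents that satisfy a Hölder condition for every monomial. A sum of powers of norms can then be used. For a single noise-free map with rational coefficients, existence is decidable in polynomial time. We derive a necessary and sufficient bounded real lemma for strict convex storage functions with a quadratic lower bound. For plants whose input matrix does not depend on the state, we give a finite test that is necessary for any state feedback to admit a global convex Lyapunov function.

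## 1. Introduction

The aim of $H_\infty$ control is to stabilize a plant while bounding the energy gain from the disturbance to the regulated output. The problem goes back to Zames [1], and its state-space solution for linear systems is due to Doyle, Glover, Khargonekar and Francis [2]. In discrete time, Lin and Byrnes [3] treated deterministic nonlinear systems, and El Bouhtouri, Hinrichsen and Pritchard [4] treated linear systems with multiplicative noise. For nonlinear stochastic systems, Berman and Shaked [5] obtained a Hamilton–Jacobi inequality. It contains the supremum of an expectation, and it is hard to use unless the unknown function is quadratic.

Lin, Zhang, Zhang and Chen [6] proposed to use convex functions instead. Convexity separates the disturbance from the state and leaves the inequality

$$\tfrac1\beta\,\mathbb E V(\beta f(x,\omega))-V(x)+|m(x)|^2\le0,\qquad \beta>1, \tag{1}$$

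where $f$ is the undisturbed dynamics and $m$ is the output. Their converse statement rests on assumptions about the cost function of the system. Their second example is solved by a function of the form $x_1^2+x_2^4+x_3^2$.

For linear systems, convex Lyapunov functions are well understood: moment stability is always certified by a power of a norm [7], [8]. For nonlinear systems less is known. Ahmadi and Jungers [9] showed that a common convex Lyapunov function proves stability of a difference inclusion, and they proved a converse in the linear case. Jongeneel and Schwan [10] found necessary conditions for vector fields. These results leave three questions open.

- Which nonlinear stochastic systems have a convex Lyapunov function?
- Are sums of powers, as in the example of [6], enough, or do other convex functions reach further?
- How much of the $H_\infty$ performance is lost by requiring convexity?

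This paper answers these questions for polynomial systems

$$x_{k+1}=f(x_k,\omega_k),\qquad x_k\in\mathbb R^n. \tag{2}$$

We consider functions that are positive definite, defined on all of $\mathbb R^n$, and decay geometrically in mean. We prove that such a convex function exists if and only if three conditions hold. First, in deterministic linear coordinates $x=(x^{(1)},\dots,x^{(r)})$ the system is a *cascade*:

$$f^{(j)}(x,\omega)=A_j(\omega)x^{(j)}+h_j(x^{(1)},\dots,x^{(j-1)},\omega),\qquad j=1,\dots,r. \tag{3}$$

Second, there are exponents $p_1>\dots>p_r\ge1$ such that every monomial of $h_j$, of degree $\alpha_i$ in $x^{(i)}$, satisfies

$$\frac{\alpha_1}{p_1}+\dots+\frac{\alpha_{j-1}}{p_{j-1}}\le\frac1{p_j}. \tag{4}$$

Third, each $A_j$ is stable in the $p_j$-th moment. For any $q\in[1,p_r]$ and suitable norms, one may then take

$$V(x)=\sum_{j=1}^r c_j\left(\|x^{(j)}\|_{(j)}^{q}+\|x^{(j)}\|_{(j)}^{p_j}\right),\qquad c_j>0. \tag{5}$$

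No smoothness, symmetry or upper growth bound is assumed of the original function. We also give a form of the criterion that needs no search over coordinates or exponents. For the $H_\infty$ problem, strict convex storage functions turn out to certify either no level at all or every level above the true gain.

The proof turns the sublevel sets of $V$ into a family of norms in which the Taylor coefficients of $f$ are uniformly bounded. This forces the cascade form. We then show that a direction with an unstable $p$-th moment makes the sublevel sets grow at a definite rate. Comparing these rates gives (4).

Several ingredients are classical. Linear triangularizability of polynomial maps was studied by van den Essen and Hubbers [11], and stability of triangular maps by Cima, Gasull and Mañosas [12]. Inequalities like (4) define the sub-resonance polynomials of normal form theory [13]. The critical moment of a random matrix product is Kesten's index [14]. Our subspace recursions follow geometric control theory [15], and the record times in Lemma 3.3 are a version of Pólya peaks. The new point, to our knowledge, is that a convex Lyapunov function forces this structure.

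Section 2 collects facts on moment growth and interpolation. Section 3 proves the characterization and the bounded real lemma. Section 4 treats state feedback, and Section 5 gives examples.

*Notation.* $\mathbb N=\{0,1,\dots\}$. The Euclidean norm and the associated operator norms are written $|\cdot|$, and $|y|_P^2=y^TPy$. A function is positive definite if it vanishes at $0$ and is positive elsewhere. The letter $c$ denotes positive constants that may change from line to line.

## 2. Preliminaries

Let $\{\omega_k\}$ be i.i.d., and let $\omega$ be a generic copy. Identities involving $\omega$ hold almost surely. A disturbance $v_k$ may depend on $\omega_0,\dots,\omega_{k-1}$, and $\|v\|^2=\sum_k\mathbb E|v_k|^2$. The following assumption is in force throughout.

**(A)** The maps defining the plant are polynomials of degree at most $d$, where $d\ge2$, and vanish at the origin. Their coefficients are measurable functions of $\omega$ with finite moments of all orders. Output maps do not depend on $\omega$.

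Let $T_l(\omega)$ be the $l$-th derivative of $f(\cdot,\omega)$ at $0$, viewed as a symmetric $l$-linear map. Put $A=T_1$ and

$$\mathcal T_l=\{\mathbb E[\varphi(\omega)T_l(\omega)]:\ \varphi\text{ real, bounded and measurable}\}.$$

A linear functional vanishes on $\mathcal T_l$ exactly when it vanishes on $T_l(\omega)$ almost surely. So $\mathcal T_l$ is the smallest linear space that contains $T_l(\omega)$ almost surely.

**Definition 2.1.** Every vector is a *product*, with itself as its only factor. If $\pi_1,\dots,\pi_l$ are products and $T\in\mathcal T_l$, $l\ge1$, then $T[\pi_1,\dots,\pi_l]$ is a product. Its factors are those of $\pi_1,\dots,\pi_l$, counted with multiplicity.

Give the blocks $x^{(j)}$ weights $0<w_1<\dots<w_r$. Let $W_s$ be the subspace on which all blocks of weight less than $s$ vanish. The coefficient of a monomial is a multiple of $T_l$ evaluated at the corresponding basis vectors. Therefore (3) and (4), with $p_j=1/w_j$, are together equivalent to

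$$T[W_{s_1},\dots,W_{s_l}]\subset W_{s_1+\dots+s_l}\qquad(T\in\mathcal T_l,\ s_i>0). \tag{6}$$

Every cascade satisfies (6) with $w_j=d^{j-1}$. In a cascade, products with more than $d^{n-1}$ factors therefore vanish, and all iterates of $f$ have degree at most $d^{n-1}$.

A subspace is *invariant* if $A(\omega)$ preserves it, or equivalently if every $T\in\mathcal T_1$ does. Put $\Phi_k=A(\omega_{k-1})\cdots A(\omega_0)$. For invariant subspaces $U'\subset U$, let $\Phi_k^{U/U'}$ be the induced map and define

$$\lambda_p(U/U')=\lim_{k\to\infty}\big(\mathbb E|\Phi_k^{U/U'}|^p\big)^{1/k}.$$

By submultiplicativity the limit exists and equals the infimum over $k$. We call $U/U'$, or the random matrix acting on it, *$p$-stable* if $\lambda_p<1$.

**Lemma 2.1.** Let $p\ge1$.

(a) If $U'\subset U''\subset U$ are invariant, then $\lambda_p(U/U')=\max\{\lambda_p(U/U''),\lambda_p(U''/U')\}$.

(b) $\lambda_p$ is continuous in $p$, and $\lambda_p^{1/p}$ is nondecreasing.

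(c) If $\lambda_p(U/U')<\theta^p$, there is a norm on $U/U'$ with $\mathbb E\|Ay\|^p\le\theta^p\|y\|^p$.

*Proof.* (a) The matrices are block triangular. The off-diagonal block of $\Phi_k$ is a sum of $k$ terms. Each term consists of three independent factors: a product of diagonal blocks, one off-diagonal block, and another product of diagonal blocks. Minkowski's inequality gives the upper bound, and the lower bound is clear.

(b) Monotonicity is Jensen's inequality. By Hölder's inequality and (A), $\log\lambda_p$ is convex and less than $+\infty$ on $(0,\infty)$. It is thus continuous or identically $-\infty$.

(c) Take $\|y\|^p=\sum_{k\ge0}\theta^{-kp}\,\mathbb E|\Phi_k^{U/U'}y|^p$. ∎

**Definition 2.2.** For $1\le p<\infty$, $U_p$ is the smallest invariant subspace such that $\mathbb R^n/U_p$ is $p$-stable. We put $U_\infty=\mathbb R^n$.

The smallest such subspace exists because $\mathbb R^n/(U\cap U')$ embeds in $\mathbb R^n/U\oplus\mathbb R^n/U'$. By Lemma 2.1(b), $U_p$ is a nondecreasing, right-continuous step function of $p$.

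**Lemma 2.2.** For given $n$ and $\delta$ there are constants $N,c_0$ with the following property. Every convex body $Q\subset\mathbb R^n$ containing $0$ contains points $y_1,\dots,y_N$ such that

$$\|\partial^lg(0)[\xi_1,\dots,\xi_l]\|\le c_0\max_\nu\|g(y_\nu)\|\qquad(l\ge1,\ \xi_i\in Q-Q)$$

for every polynomial map $g$ of degree at most $\delta$ with values in a seminormed space.

*Proof.* By John's theorem [16], an affine bijection $\Lambda$ places $Q$ between the Euclidean balls of radii $1$ and $n$ centered at $0$. Fix a unisolvent set for degree $\delta$ in the unit ball, with Lagrange polynomials $L_\nu$. Let $y_\nu$ be the preimages of its points. Then $g(x)=\sum_\nu L_\nu(\Lambda x)g(y_\nu)$. Differentiate at $0$, using $|\Lambda0|\le n$ and $|\Lambda\xi_i-\Lambda0|\le2n$. ∎

The next lemma is the linear stochastic bounded real lemma of [4], written for general random matrices.

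**Lemma 2.3.** Let $y_{k+1}=A(\omega_k)y_k+G(\omega_k)v_k$ and $z_k=Cy_k+Dv_k$, with $A$ $2$-stable. The gain from $v$ to $z$ for $y_0=0$ is less than $\gamma$ if and only if some $P>0$ satisfies

$$\mathbb E|Ay+Gv|_P^2+|Cy+Dv|^2<|y|_P^2+\gamma^2|v|^2\quad\text{for all }(y,v)\ne0. \tag{7}$$

*Proof.* Sufficiency follows by summation. For necessity, Lemma 2.1(c) shows that $(y_0,v)\mapsto y$ is a bounded linear map. Hence, for some $\varepsilon>0$ and $\gamma_0<\gamma$, the quadratic form $\|z\|^2+\varepsilon\|y\|^2-\gamma_0^2\|v\|^2$ is uniformly negative in $v$ when $y_0=0$. Its maximum over $v$ is a quadratic form $|y_0|_P^2\ge\varepsilon|y_0|^2$, and the maximizer is linear in $y_0$. Using an arbitrary $v_0$ followed by the maximizer for $y_1$ gives (7). ∎

## 3. Convex Lyapunov functions and the bounded real lemma

We begin with the construction of (5).

**Lemma 3.1.** Suppose (3) and (4) hold with $p_1>\dots>p_r\ge q\ge1$. Then a function of the form (5) satisfies $\mathbb EV(f(x,\omega))\le\rho V(x)$ for some $\rho$. If each $A_j$ is $p_j$-stable, one can take $\rho<1$.

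*Proof.* Choose norms and $\theta$ such that $\mathbb E\|A_jy\|_{(j)}^s\le\theta\|y\|_{(j)}^s$ for $s\in\{q,p_j\}$. In the stable case, Lemma 2.1(c) and Jensen's inequality allow $\theta<1$. Put

$$V_j(x)=\|x^{(j)}\|_{(j)}^q+\|x^{(j)}\|_{(j)}^{p_j},\qquad S=\sum_{i<j}V_i(x).$$

If $S\ge1$, every monomial of $h_j$ is bounded by $cS^{1/p_j}$, by (4). If $S\le1$, it is bounded by $cS^{1/q}$, since it is not constant. In both cases $\mathbb E|h_j|^s\le cS$ for $s\in\{q,p_j\}$.

For any $\theta'>\theta$, the inequality $(a+b)^s\le(\theta'/\theta)a^s+cb^s$ now gives

$$\mathbb EV_j(f(x,\omega))\le\theta'V_j(x)+c\sum_{i<j}V_i(x).$$

Take $V=\sum_j\varepsilon^jV_j$ with $\varepsilon$ small. ∎

For the converse, let $V$ be convex and positive definite. Then $V$ grows at least linearly. For $t\in\mathbb N$, let $Q_t=\{V\le e^t\}$, and let $\|\cdot\|_t$ be the norm with unit ball $Q_t-Q_t$. By convexity, $y/\max\{1,e^{-t}V(y)\}\in Q_t$. The sets $Q_t$ also exhaust $\mathbb R^n$. Hence

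$$\|y\|_t\le1+e^{-t}V(y),\qquad \lim_{t\to\infty}\|y\|_t=0. \tag{8}$$

We say that $V$ has *order at least $q$* if $\liminf_{|x|\to\infty}V(x)/|x|^q>0$. This always holds for $q=1$. If $V$ has order at least $q$, then

$$|y|\le ce^{t/q}\|y\|_t\qquad\text{for all }y,t. \tag{9}$$

The next lemma allows a control term $B(\omega)u$, which will be used in Section 4. For a subspace $X$, let $\mathcal M(X)$ consist of the integrable random vectors $Z$ such that $Z+Bu\in X$ for some deterministic $u$. Let $\Gamma(X)$ be the largest subspace $Y$ such that

$$A\xi\in\mathcal M(Y),\qquad T_l[\xi,a_2,\dots,a_l]\in\mathcal M(X) \tag{10}$$

for all $\xi\in Y$, $l\ge2$ and $a_i\in\mathbb R^n$. It exists because (10) is preserved under sums of subspaces.

To compute $\Gamma(X)$, start from the subspace defined by the second condition, and repeat $Y\leftarrow\{\xi\in Y:A\xi\in\mathcal M(Y)\}$ at most $n$ times. Since $\Gamma$ is monotone, the sequence

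$$X_0=\{0\},\qquad X_{j+1}=\Gamma(X_j) \tag{11}$$

increases, and $\Gamma(X_n)=X_n$.

**Lemma 3.2.** The following statements are equivalent.

(a) Some convex positive definite $V$ and constants $\rho,b\ge0$ satisfy $\inf_u\mathbb EV(f(x,\omega)+Bu)\le\rho V(x)+b$ for all $x$.

(b) $X_n=\mathbb R^n$.

(c) There is a polynomial $\alpha$ of degree at most $d$, with $\alpha(0)=0$, such that $f+B\alpha$ is a cascade.

*Proof.* (a)⇒(b). On integrable random vectors, consider the seminorm $[Z]_t=\inf_u\mathbb E\|Z+Bu\|_t$. By (8), $[f(y,\cdot)]_t\le1+\rho+b$ for $y\in Q_t$. Lemma 2.2 gives

$$\big[\,T_l[\xi_1,\dots,\xi_l]\,\big]_t\le c\,\|\xi_1\|_t\cdots\|\xi_l\|_t, \tag{12}$$

with $c$ independent of $t$.

Suppose $X=X_n\neq\mathbb R^n$. Let $\Pi$ be the orthogonal projection onto $X^\perp$, and put $R_t=\max\{|\Pi\xi|:\|\xi\|_t\le1\}$. Along a subsequence, the sets $\Pi(Q_t-Q_t)/R_t$ converge in the Hausdorff metric to a set $S\subset X^\perp$ that contains a unit vector. Put $Y=X+\operatorname{span}S$. Along this subsequence, for all $y$,

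$$\operatorname{dist}(y,X)\le R_t\|y\|_t,\qquad \operatorname{dist}(y,Y)\le\varepsilon_tR_t\|y\|_t,\qquad\varepsilon_t\to0.$$

Define the seminorm $d_X(Z)=\inf_u\mathbb E\operatorname{dist}(Z+Bu,X)$, and define $d_Y$ likewise. They vanish exactly on $\mathcal M(X)$ and $\mathcal M(Y)$, because finite-dimensional subspaces of $L^1$ are closed.

Write $\xi\in S$ as $\lim\Pi\xi_t/R_t$, with $\|\xi_t\|_t\le1$. Since $\xi_t-\Pi\xi_t\in X=\Gamma(X)$, we get from (12)

$$d_Y(A\Pi\xi_t/R_t)=d_Y(A\xi_t)/R_t\le c\varepsilon_t,$$

$$d_X(T_l[\Pi\xi_t/R_t,a_2,\dots,a_l])=d_X(T_l[\xi_t,a_2,\dots,a_l])/R_t\le c\prod_{i=2}^l\|a_i\|_t.$$

For $l\ge2$ both bounds tend to zero. So (10) holds for $\xi\in S$. It also holds for $\xi\in X$, and hence on all of $Y$. This gives $Y\subset\Gamma(X)=X$, a contradiction.

(b)⇒(c). Choose a basis adapted to (11). The *level* of a basis vector is the least $j$ for which it lies in $X_j$. Consider a monomial of $f$, and let $j$ be the least level of its variables. By (10), its coefficient lies in $\mathcal M(X_j)$ if the monomial is linear, and in $\mathcal M(X_{j-1})$ otherwise.

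Choose the corresponding coefficient of $\alpha$ so that the coefficient of $f+B\alpha$ lies in $X_j$ or $X_{j-1}$, respectively. Ordering the blocks by decreasing level gives (3).

(c)⇒(a). Apply Lemma 3.1 to $f+B\alpha$ with $p_j=d^{r-j}$ and $q=1$. ∎

In the rest of this section $B=0$. Under (a), inequality (12) bounds each fixed $T\in\mathcal T_l$ in all the norms $\|\cdot\|_t$ at once. A product $\pi$ with factors $\xi_1,\dots,\xi_M$ therefore satisfies

$$\|\pi\|_t\le c\,\|\xi_1\|_t\cdots\|\xi_M\|_t, \tag{13}$$

with $c$ independent of $t$. The next lemma connects these norms with the noise.

**Lemma 3.3.** Let $V$ be convex and positive definite. Suppose that one of the following holds for all $x$:

(I) $\mathbb EV(f(x,\omega))\le\rho V(x)+b$, with $0<\rho<1$;

(II) $\mathbb EV(\beta f(x,\omega))\le\beta V(x)$, with $\beta>1$.

Then $\|\xi\|_t=o(e^{-t/p})$ for every $p\in(1,\infty)$ and $\xi\in U_p$. In case (I), also $U_1=\{0\}$.

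*Proof.* Write both hypotheses as $\mathbb EV(\beta f)\le\rho V+b$, with $\beta=1$ in case (I) and $\rho=\beta$ in case (II). By Lemma 3.2, $\beta f$ is a cascade. Its $k$-fold random iterate $g_k$ thus has degree at most $d^{n-1}$. Moreover,

$$\partial g_k(0)=\beta^k\Phi_k,\qquad \mathbb EV(g_k(y))\le\rho^kV(y)+b_k,\qquad b_k=b\sum_{i<k}\rho^i.$$

Let $N,c_0$ be the constants of Lemma 2.2 for this degree. They do not depend on $k$.

*Step 1: the first moment.* In case (I), $\limsup_k\mathbb E|g_k(y)|$ is bounded independently of $y$, since $|y|\le c(1+V(y))$. Apply Lemma 2.2 to a ball of radius $R$. It gives $\limsup_k\mathbb E|\Phi_k|\le c/R$ for every $R$. Hence $\lambda_1(\mathbb R^n)<1$, that is, $U_1=\{0\}$.

*Step 2: choice of exponents.* Put $\sigma=\max\{\rho,\lambda_1(\mathbb R^n)\}$ in case (I), and $\sigma=\beta^{(1-p)/2}$ in case (II). In both cases $\sigma<1$.

By Lemma 2.1(a) and the Jordan–Hölder theorem, $\lambda_s$ of any subquotient is a maximum over some of the finitely many irreducible composition factors of $\mathbb R^n$. By continuity in $s$, we can choose $(1+p)/2\le p'<p''<p$ such that

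$$\lambda_{p'}\le\sigma\ \Longrightarrow\ \lambda_p<1\qquad\text{on every subquotient}. \tag{14}$$

Assume $U=U_p\ne\{0\}$, and put $\mu(t)=\max\{\|\xi\|_t:\xi\in U,\ |\xi|=1\}$. It suffices to show that $e^{t/p''}\mu(t)$ is bounded. Suppose it is not. Then it reaches a new maximum at infinitely many times $\tau$, and at these times

$$\mu(\tau-s)\le e^{s/p''}\mu(\tau),\qquad s=0,\dots,\tau. \tag{15}$$

*Step 3: a tail bound.* Take a supporting functional of $\|\cdot\|_\tau$ at a vector attaining $\mu(\tau)$, and divide it by $\mu(\tau)$. This gives a linear form $\ell_\tau$ on $U$ with

$$|\ell_\tau|=1,\qquad\mu(\tau)|\ell_\tau(y)|\le\|y\|_\tau\quad(y\in U).$$

Fix $k$ and $s\le\tau$. Let $y_\nu$ be the points of Lemma 2.2 in $Q_{\tau-s}$. By Markov's inequality, all the $g_k(y_\nu)$ lie in $Q_\tau$ outside an event of probability at most $N(\rho^ke^{-s}+b_ke^{-\tau})$. Outside that event, Lemma 2.2 gives

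$$\|\beta^k\Phi_k\xi\|_\tau\le c_0\|\xi\|_{\tau-s}\qquad\text{for all }\xi.$$

Since $U$ is invariant, (15) then gives $\beta^k|\ell_\tau\Phi_k|\le c_0e^{s/p''}$, where $\ell_\tau\Phi_k$ is regarded as a form on $U$.

Pass to a subsequence of the record times along which $\ell_\tau\to\ell$. Then $|\ell|=1$, and Fatou's lemma yields

$$\mathbb P\big(\beta^k|\ell\Phi_k|>c_0e^{s/p''}\big)\le N\rho^ke^{-s}\qquad\text{for all }k,s\in\mathbb N.$$

Since $p'<p''$, summation over $s$ gives

$$\beta^{kp'}\,\mathbb E|\ell\Phi_k|^{p'}\le c\,\mathbb E\min\{1,\beta^k|\Phi_k|\}+c\rho^k,$$

with $c$ independent of $k$. In both cases, therefore,

$$\limsup_{k\to\infty}\big(\mathbb E|\ell\Phi_k|^{p'}\big)^{1/k}\le\sigma. \tag{16}$$

*Step 4: a stable quotient.* The forms on $U$ that satisfy (16) make up a nonzero linear space. This space is preserved by $\ell\mapsto\ell T$ for $T=\mathbb E[\varphi A]\in\mathcal T_1$, because Jensen's inequality gives

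$$\mathbb E|\ell T\Phi_k|^{p'}\le\sup|\varphi|^{p'}\,\mathbb E|\ell\Phi_{k+1}|^{p'}.$$

Its common kernel $U'$ is thus a proper invariant subspace of $U$, and $\lambda_{p'}(U/U')\le\sigma$. By (14), $U/U'$ is $p$-stable. By Lemma 2.1(a), so is $\mathbb R^n/U'$. This contradicts the minimality of $U_p$. ∎

We can now state the main result.

**Theorem 3.1.** Under (A), for every $q\ge1$, the following statements about system (2) are equivalent.

(i) There are a convex positive definite $V$ of order at least $q$, and constants $0<\rho<1$ and $b\ge0$, such that $\mathbb EV(f(x,\omega))\le\rho V(x)+b$ for all $x$.

(ii) $f$ is a cascade, and every product with factors $\xi_1\in U_{s_1},\dots,\xi_M\in U_{s_M}$ vanishes whenever $s_i\in[q,\infty]$ and

$$\frac1{s_1}+\dots+\frac1{s_M}\ge\frac1q.$$

(iii) In some linear coordinates, (3) and (4) hold with $p_1>\dots>p_r\ge q$, and each $A_j$ is $p_j$-stable.

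(iv) Statement (i) holds with $b=0$ and $V$ of the form (5).

For $q=2$, they are also equivalent to the following.

(v) Inequality (1) with $m(x)=x$ holds for some $\beta>1$ and some convex $V\ge0$ with $V(0)=0$.

*Proof.* (i)⇒(ii). By Lemma 3.2, $f$ is a cascade. Each factor satisfies $\|\xi_i\|_t=o(e^{-t/s_i})$, by Lemma 3.3 if $s_i<\infty$ and by (8) if $s_i=\infty$. By (9) and (13), the product satisfies

$$|\pi|\le ce^{t/q}\prod_i\|\xi_i\|_t\longrightarrow0.$$

(ii)⇒(iii). Products with one factor show that $U_q=\{0\}$. Let $\kappa_1<\dots<\kappa_e$ be the jump points of $p\mapsto U_p$ in $(q,\infty)$, and put $\kappa_{e+1}=\infty$.

Label each factor of a product by an index $i$ such that it lies in $U_{\kappa_i}$, and give it the weight $1/\kappa_i+\varepsilon$. The weight of a labelled product is the sum of the weights of its factors. A nonzero product has at most $d^{n-1}$ factors, and the sum of their numbers $1/\kappa_i$ is less than $1/q$. Only finitely many such sums occur. We can thus fix $\varepsilon>0$ so that every nonzero labelled product has weight less than $1/q$.

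Let $W_s$ be the span of the labelled products of weight at least $s$. Then $W_\varepsilon=\mathbb R^n$ and $W_{1/q}=\{0\}$, and (6) holds by multilinearity. Let $w_1<\dots<w_r$ be the values of $s$ at which $W_s$ differs from $W_{s+}=\bigcup_{s'>s}W_{s'}$. In coordinates adapted to these subspaces, (6) gives (3) and (4) with $p_j=1/w_j>q$.

The space $U_{p_j}$ is either zero or equal to some $U_{\kappa_i}$ with $\kappa_i\le p_j$. In the latter case its vectors can be given the weight $1/\kappa_i+\varepsilon>w_j$. So $U_{p_j}\subset W_{w_j+}$. By Lemma 2.1(a), the subquotient $W_{w_j}/W_{w_j+}$ is $p_j$-stable. The matrix acting on it is $A_j$.

(iii)⇒(iv) is Lemma 3.1, and (iv)⇒(i) is clear.

Now let $q=2$. If (v) holds, then $V\ge|x|^2$ and case (II) of Lemma 3.3 applies. The maps $f$ and $\beta f$ have the same spaces $\mathcal T_l$, so the first paragraph of this proof gives (ii).

Conversely, if (iii) holds for $f$, it holds for $\beta f$ with some $\beta>1$. Then (iv) gives $\mathbb EV(\beta f)\le\rho V$ with $V\ge c|x|^2$. A large multiple of $V$ satisfies (v). ∎

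**Remark 3.1.** Statement (ii) involves no choice of coordinates or exponents. The cascade property is tested by (11), and the remaining data are the subspaces $U_p$ and their jump points. If all composition factors are one-dimensional, the jump points are roots of $\mathbb E|a(\omega)|^p=1$, where $a$ runs over the diagonal multipliers. For larger factors, one needs the moment growth rates of random matrix products.

**Remark 3.2.** Requiring $\rho<1$ matters only on the boundary of the criterion. If $\mathbb EV(f)\le V$, convexity gives $\mathbb EV(\eta f)\le\eta V$ for $0<\eta<1$. So all the systems $\eta f$ satisfy the theorem.

**Remark 3.3.** Convex sublevel sets are not enough. Let $f=\omega x^2$, with $\omega\in\{0,1\}$ and $\mathbb P(\omega=1)=1/4$. This system is not a cascade, yet $V=\log(1+|x|)$ satisfies $\mathbb EV(f)\le V/2$. Discrete time is also essential, as $\dot x=-x^3$ shows.

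Without noise the exponents impose no restriction. This determines the global scope of the convex test of [9] for polynomial maps.

**Corollary 3.1.** Let $f_1,\dots,f_M$ be polynomial maps fixing $0$. There is a convex positive definite $V$ with $V(f_i(x))<V(x)$ for all $i$ and $x\ne0$ if and only if the maps are cascades in common linear coordinates and their linear parts have joint spectral radius less than $1$.

For $M=1$, $V$ can then be taken polynomial. If also the coefficients are rational, existence is decidable in polynomial time.

*Proof.* Suppose $V$ exists. Lemma 3.2, with $i$ chosen uniformly at random, gives the common cascade. On each compact set $\{\varepsilon\le V\le R\}$, every $f_i$ lowers $V$ by at least a fixed amount. Hence the compositions of length $k$ tend to zero uniformly on the unit ball. Their degrees are bounded, so by Lemma 2.2 their linear parts tend to zero uniformly. The joint spectral radius is therefore less than $1$.

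Conversely, each diagonal block has a norm in which all its matrices are strict contractions. Apply the proof of Lemma 3.1 to each $f_i$, with these norms, $q=2$ and $p_j=2d^{r-j}$. For $M=1$ the norms can be taken quadratic, and then (5) is a polynomial.

For the last claim, let $J_1,J_2,\dots$ be the coefficient matrices of the nonconstant monomials in the Jacobian of $f_1$. Then $X_{j+1}^\perp$ is the smallest $A$-invariant space of row vectors containing all $\ell J_\nu$ with $\ell\in X_j^\perp$. Bases can be selected successively by Gaussian elimination among rows of products of at most $n^2$ of the matrices $A,J_\nu$. Their bit lengths stay polynomial. Schur stability of $A$ is tested by solving a Lyapunov equation. ∎

We now add a disturbance and an output:

$$x_{k+1}=F(x_k,v_k,\omega_k),\qquad z_k=m(x_k,v_k). \tag{17}$$

Let $Ax+Gv$ and $Cx+Dv$ be the linear parts of $F$ and $m$. Let $\mathcal R$ be the smallest invariant subspace that contains the range of $G(\omega)$. Write $\|\mathcal L\|=\sup_{v\ne0}\|z\|/\|v\|$ for the gain from $x_0=0$.

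**Definition 3.1.** A *strict convex storage function at level $\gamma$* is a convex $V$, with $V(0)=0$ and $V\ge c|x|^2$, such that for some $\rho<1$ and all $x,v$,

$$\mathbb EV(F(x,v,\omega))+|m(x,v)|^2\le\rho\big(V(x)+\gamma^2|v|^2\big). \tag{18}$$

By iteration and summation, such a function gives $\mathbb E|x_k|^2\le c\rho^kV(x_0)$ for $v=0$, and $\|\mathcal L\|<\gamma$.

**Theorem 3.2 (Convex bounded real lemma).** Under (A), system (17) has a strict convex storage function at level $\gamma>0$ if and only if the following three conditions hold.

(a) The map $(x,z)\mapsto(F(x,0,\omega),m(x,0))$ satisfies the conditions of Theorem 3.1 with $q=2$.

(b) For all $x$, $v$ and $y\in\mathcal R$,

$$F(x+y,v,\omega)=F(x,0,\omega)+Ay+Gv,\qquad m(x+y,v)=m(x,0)+Cy+Dv.$$

(c) $\|\mathcal L\|<\gamma$.

Given (a) and (b), condition (c) is equivalent to the linear matrix inequality (7) on $\mathcal R$. In particular, the set of levels certified by strict convex storage functions is either empty or equal to $(\|\mathcal L\|,\infty)$.

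*Proof.* Let $V$ satisfy (18). Then (c) holds, and the function $V(x)+|z|^2$ gives (a).

For (b), consider the map $(x,v,z)\mapsto(F,0,m)$ and the function $V(x)+\gamma^2|v|^2+|z|^2$. They satisfy (i) of Theorem 3.1 with $q=2$. For the associated norms, let

$$\widehat Y=\{\zeta:\|\zeta\|_t=O(e^{-t/2})\}.$$

This subspace contains all vectors $(0,v,z)$, and it is invariant by (13). So it contains all $(y,v,z)$ with $y\in\mathcal R$. Let $\zeta\in\widehat Y$, and let $T$ belong to the space $\mathcal T_l$ of this map, with $l\ge2$. By (8), (9) and (13),

$$|T[\zeta,a_2,\dots,a_l]|\le ce^{t/2}\|\zeta\|_t\prod_{i=2}^l\|a_i\|_t\longrightarrow0.$$

Taylor's formula now gives (b).

Next assume (a) and (b). By (a), $A$ is $2$-stable. By (b), the response from $x_0=0$ is that of the linear system on $\mathcal R$. Lemma 2.3 therefore shows that (c) is equivalent to (7) on $\mathcal R$.

Assume also (c). Let $\widetilde V(x,z)$ be given by (a) and Theorem 3.1(iv), and put $V_0(x)=\min_z\widetilde V(x,z)$. This function is convex, vanishes at $0$, and satisfies $V_0\ge c|x|^2$. Moreover,

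$$\mathbb E\widetilde V(F(x,0,\omega),m(x,0))\le\rho V_0(x).$$

Hence $\mathbb EV_0(F(x,0,\omega))\le\rho V_0(x)$ and $|m(x,0)|^2\le cV_0(x)$. After multiplying $V_0$ by a large constant, we have

$$\mathbb EV_0(F(x,0,\omega))+|m(x,0)|^2\le\rho_0V_0(x),\qquad\rho_0<1. \tag{19}$$

Since (7) is strict, there are $\varepsilon>0$ and $\rho_1<1$ such that, for $y\in\mathcal R$,

$$\mathbb E|Ay+Gv|_P^2+(1+\varepsilon)|Cy+Dv|^2\le\rho_1\big(|y|_P^2+\gamma^2|v|^2\big). \tag{20}$$

Define

$$V(x)=\min_{y\in\mathcal R}\big\{|y|_P^2+(1+\varepsilon^{-1})V_0(x-y)\big\}. \tag{21}$$

This function is convex, $V(0)=0$, and $V\ge c|x|^2$.

Let $y$ be the minimizer at $x$. By (b), the next state is the sum of $F(x-y,0,\omega)$ and $Ay+Gv\in\mathcal R$. Use this decomposition to bound (21) at the next state. The output splits in the same way, and $|a+b|^2\le(1+\varepsilon^{-1})|a|^2+(1+\varepsilon)|b|^2$. Adding (20) to $1+\varepsilon^{-1}$ times (19) at $x-y$ gives (18), with $\rho=\max\{\rho_0,\rho_1\}$. ∎

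**Remark 3.4.** By (b), the disturbance never excites the nonlinear terms. For polynomial systems, nonquadratic convex storage functions thus serve to bound nonlinear transients, while the gain is that of a linear subsystem.

## 4. State-feedback $H_\infty$ control

Consider, under (A), the plant

$$x_{k+1}=f(x_k,\omega_k)+B(\omega_k)u_k+G(\omega_k)v_k,\qquad z_k=m(x_k)+Hu_k. \tag{22}$$

Let $C$ be the linear part of $m$. Polynomial feedbacks may have any degree, and are required to vanish at the origin. The first result assumes no regularity of the feedback.

**Theorem 4.1.** Suppose that some feedback $\alpha$ and some convex positive definite $V$ satisfy $\mathbb EV(f+B\alpha)\le V$ on $\mathbb R^n$. This includes the case where the closed loop satisfies (1) with such a $V$, or satisfies (18) at any level. Then the recursion (11) gives $X_n=\mathbb R^n$, and a polynomial feedback of degree at most $d$ turns the undisturbed plant into a cascade.

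*Proof.* Convexity gives $V(y)\le V(\beta y)/\beta$, so (1) implies the hypothesis. So does (18) with $v=0$. Now apply Lemma 3.2. ∎

The next theorem splits the $H_\infty$ design into a problem without disturbance and a linear problem. Call a subspace $Y$ *linearizable* if there is a polynomial map $\chi$ such that, for all $x$ and all $y\in Y$,

$$f(x+y,\omega)+B\chi(x,y)=f(x,\omega)+Ay,\qquad m(x+y)+H\chi(x,y)=m(x)+Cy.$$

The two problems are as follows.

**(S)** Find a Borel feedback $\alpha$, a number $\rho<1$, and a convex $V_0\ge c|x|^2$ with $V_0(0)=0$, such that $\mathbb EV_0(f+B\alpha)+|m+H\alpha|^2\le\rho V_0$.

**(L$_\gamma$)** Find a linearizable $Y$ containing the range of $G$, and a gain $K$ with $(A+BK)Y\subset Y$, such that $(A+BK,\,G,\,C+HK,\,0)$ satisfies (7) on $Y$ for some $P>0$.

**Theorem 4.2.** If a polynomial feedback gives (22) a strict convex storage function at level $\gamma$, then (S) and (L$_\gamma$) are solvable. Conversely, if both are solvable, then a Borel feedback gives (22) a strict convex storage function at level $\gamma$.

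*Proof.* Let $\alpha$ be such a polynomial feedback, with linear part $K$. Setting $v=0$ in (18) solves (S). Apply Theorem 3.2 to the closed loop, and let $Y$ be its subspace $\mathcal R$. Condition (b) shows that $Y$ is linearizable, with $\chi(x,y)=\alpha(x+y)-\alpha(x)-Ky$. Condition (c) then solves (L$_\gamma$).

Conversely, define $V$ by (21) with $Y$ in place of $\mathcal R$. The minimizer $y=y(x)$ is unique and continuous, by strict convexity and coercivity. Put

$$u^*(x)=\alpha(x-y)+Ky+\chi(x-y,y).$$

The next state is $(f+B\alpha)(x-y)+(A+BK)y+Gv$. The output is $(m+H\alpha)(x-y)+(C+HK)y$. The last paragraph of the proof of Theorem 3.2 now applies without change. ∎

Without noise, the joint search for a polynomial feedback and a convex Lyapunov function reduces entirely to linear algebra.

A subspace $Y$ is a *stabilizability subspace* if, for some $K$, the matrix $A+BK$ preserves $Y$ and is Schur stable on it. Every subspace contains a largest stabilizability subspace, which is computed by standard algorithms [15]. Put $Z_0=\{0\}$, and let $Z_{j+1}$ be the largest stabilizability subspace contained in

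$$\{\xi:\ T_l[\xi,a_2,\dots,a_l]\in Z_j+\operatorname{im}B\ \text{ for all }l\ge2,\ a_i\in\mathbb R^n\}.$$

Like (11), this sequence increases.

**Theorem 4.3.** Let $f$ and $B$ be deterministic. There are a polynomial feedback $\alpha$ and a convex positive definite $V$ with $V(f(x)+B\alpha(x))<V(x)$ for all $x\ne0$ if and only if $Z_n=\mathbb R^n$. In that case $\alpha$ can be taken of degree at most $d$.

*Proof.* Suppose $\alpha$ and $V$ exist. By Corollary 3.1, the closed loop is a cascade with Schur stable linear part. Let $Y_j$ be the span of its last $j$ blocks. It is a stabilizability subspace, and $T_l[\xi,\dots]\in Y_{j-1}+\operatorname{im}B$ for $\xi\in Y_j$ and $l\ge2$. By induction $Y_j\subset Z_j$, so $Z_n=\mathbb R^n$.

Conversely, we first construct one gain $K$ that preserves and stabilizes every $Z_j$. Suppose this is done on $Z_j$, and extend $K$ so that $A+BK$ preserves $Z_{j+1}$. The system on $Z_{j+1}$ with inputs in $B^{-1}Z_{j+1}$ is stabilizable, and so is its quotient by $Z_j$. A correction of $K$ that vanishes on $Z_j$ therefore stabilizes $Z_{j+1}$.

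Take $K$ as the linear part of $\alpha$. Choose the nonlinear coefficients as in the proof of Lemma 3.2, with $Z_j$ in place of $X_j$. The closed loop is a cascade with Schur stable linear part, and Corollary 3.1 applies. ∎

## 5. Examples

In the examples, $x^+$ denotes the next state.

**Example 5.1.** The following system is a polynomial reduction of the second example of [6], with an added parameter $a$:

$$x_1^+=\theta_1x_1+\theta_2x_2^2+v,\qquad x_2^+=a\theta_3x_2,\qquad z=x_1.$$

The $\theta_i$ are independent. Here $\theta_1$ and $\theta_3$ are uniform on $[0,1]$, and $\theta_2$ is uniform on $[-\frac12,\frac12]$.

We have $\mathbb E(a\theta_3)^4=a^4/5$. If $a^4<5$, condition (a) of Theorem 3.2 holds with exponent $4$ for $x_2$ and exponent $2$ for $(x_1,z)$. If $a^4\ge5$, the basis vector $e_2$ lies in $U_4$ and has a nonzero product with itself, so (a) fails.

Condition (b) holds with $\mathcal R=\operatorname{span}\{e_1\}$. Inequality (7) becomes

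$$P>\frac32,\qquad\gamma^2>P+\frac{P^2}{4(2P/3-1)}.$$

Minimizing over $P$, we find that a strict convex storage function exists exactly when $a^4<5$ and $\gamma^2>(21+3\sqrt{33})/8$.

**Example 5.2.** Let $M\ge2$ and $\sigma>0$, and let $\omega_1,\dots,\omega_M$ be independent standard Gaussian variables. Consider

$$x_i^+=\sigma\omega_ix_i\quad(i=1,\dots,M),\qquad y^+=\tfrac12y+x_1\cdots x_M+v,\qquad z=y.$$

The gain is $2$. For $\sigma<1$, every level $\gamma>2$ is certified by a nonconvex storage function $\sum_ix_i^2+c\prod_ix_i^2+Py^2$.

The space $U_p$ is $\operatorname{span}\{e_1,\dots,e_M\}$ if $\mathbb E|\sigma\omega_1|^p\ge1$, and is zero otherwise. The product of $e_1,\dots,e_M$ is nonzero. So the conditions of Theorem 3.1 hold exactly when $\mathbb E|\sigma\omega_1|^{Mq}<1$; sufficiency follows with the exponents $Mq$ and $q$.

For $M=2$ and $\gamma>2$, a strict convex storage function therefore exists exactly when $\sigma<3^{-1/4}\approx0.76$. Now fix any $\sigma\in(0,1)$ and take $M$ large, so that $\mathbb E|\sigma\omega_1|^M>1$. The undisturbed system is a mean-square stable cascade. Yet by Remark 3.2, no convex positive definite function satisfies even $\mathbb EV(f)\le V$.

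**Example 5.3.** Consider the strict-feedback system

$$x_1^+=x_2+x_1^2,\qquad x_2^+=u.$$

The feedback $u=-(x_2+x_1^2)^2$ brings every state to zero in two steps.

For $X=\{0\}$, the second condition in (10) forces $\xi_1=0$. The first then fails for $\xi=e_2$, because $Ae_2=e_1\notin\operatorname{span}\{e_2\}+\operatorname{im}B$. Hence $X_j=\{0\}$ for all $j$. By Theorem 4.1, no feedback gives this system a global convex positive definite Lyapunov function.

## 6. Conclusions

For polynomial discrete-time systems satisfying (A), we have characterized the existence of global convex Lyapunov functions with geometric decay. There are two obstructions: nonlinear terms that cannot be arranged in a cascade, and a failure of the Hölder condition between critical moments. When neither occurs, sums of powers of norms suffice. Strict convex storage functions, when they exist, lose nothing in the $H_\infty$ level.

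For state feedback, the cascade test is necessary for every feedback law. We obtained a complete stabilization test only for polynomial feedback without noise. An exact criterion for arbitrary feedback, and the case of state-dependent input matrices, remain open.
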